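\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\St}{\mathbb D(\mathcal H)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\reach}{\mathfrak{reach}}
\newcommand{\one}{\mathbf 1}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\title{Reachability and Majorization in Infinite Dimensional Open Quantum Systems:\\ Necessary and Sufficient Conditions on the Switchable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

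\begin{abstract}
Which noise, switched on and off between unitary controls, takes a quantum system to precisely the states majorized by its initial state? We study this question up to trace-norm closure on an infinite dimensional separable Hilbert space. The Hamiltonian part is assumed strongly approximately controllable, and the master equation is assumed well posed in the sense of a standard core condition. Vom Ende, Dirr, Keyl and Schulte-Herbr\"uggen showed that one non-zero compact normal noise operator suffices. We give a necessary and sufficient condition for any countable family of noise operators, bounded or not. For a single closed operator $V$ whose jump process does not explode, in particular for every bounded and every normal $V$, the condition says that \emph{$V$ is hyponormal and not a multiple of the identity}. Thus compactness, normality and unitality are all unnecessary. We also show that a compact $V$ which is not normal makes every state approximately reachable from every other.
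\end{abstract}

\section{Introduction and Overview}

\subsection{Markovian Quantum Control with Switchable Noise}

Let $\cH$ be a separable complex Hilbert space of infinite dimension, and let $\St$ be its set of density operators. We consider the controlled {\sc gksl} equation \cite{GKS,Lind}
\begin{equation}\label{eq:master}
\dot\rho=-i\,[H(u(t)),\rho]-\gamma(t)\sum_k\Big(\tfrac12\big(V_k^\dagger V_k\rho+\rho V_k^\dagger V_k\big)-V_k\rho V_k^\dagger\Big).
\end{equation}
Typically $H(u)=H_0+\sum_ju_jH_j$. The controls are piecewise constant, and $\gamma(t)\in\{0,1\}$ switches all noise terms at once. Write $\reach(\rho_0)$ for the set of states reachable from $\rho_0$. A state $\rho$ is \emph{majorized} by $\rho_0$, written $\rho\prec\rho_0$, if for each $n$ the sum of its $n$ largest eigenvalues is at most the corresponding sum for $\rho_0$. Our subject is the identity
\begin{equation}\label{eq:M}
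\overline{\reach(\rho_0)}=\{\rho\in\St\mid\rho\prec\rho_0\}\qquad\text{for all }\rho_0\in\St,\tag{M}
\end{equation}
where the closure is taken in the trace norm $\|\cdot\|_1$.

In finite dimensions the picture is well developed. Unital dynamics gives the inclusion ``$\subseteq$'' \cite{AU}. Bergholm, Wilhelm and Schulte-Herbr\"uggen \cite{BWS} obtained equality for switchable bit-flip noise, and approximate controllability on all states for amplitude damping; see also \cite{DES,CGJ}. Styliaris, Alhambra and Zanardi \cite{SAZ} characterized the unital generators for which all majorized states can be reached. Malvetti, vom Ende, Dirr and Schulte-Herbr\"uggen \cite{MEDS} treated reachability and cooling for general generators through a control system for the eigenvalues.

In infinite dimensions, vom Ende, Dirr, Keyl and Schulte-Herbr\"uggen \cite[Thm.~1]{EDKS} proved \eqref{eq:M} for a single compact normal $V\ne0$, with bounded control Hamiltonians and a strongly approximately controllable Hamiltonian part. They noted the extension to commuting terms of this kind and left non-compact noise open. The thesis \cite{vE} has the same hypotheses, and the survey \cite{Koch} names unbounded noise as a topic for further work. We know of no later extension. The aim of this paper is to determine exactly when \eqref{eq:M} holds.

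\subsection{Main Results}

Let $V=(V_k)$ be a finite or countable family of operators on a common dense domain $\cD$, with
$\|V\psi\|^2:=\sum_k\|V_k\psi\|^2<\infty$ for $\psi\in\cD$. The \emph{graph norm} on $\cD$ is $\|\psi\|+\|V\psi\|$. For a subspace $\cD_0$ put $\cF(\cD_0)=\operatorname{span}\{\kb\psi\phi\mid\psi,\phi\in\cD_0\}$. The following assumptions are in force throughout.

\begin{itemize}
\item[(A1)] \emph{Noise off.} The $H(u)$ are selfadjoint, and the finite products of the unitaries $e^{-itH(u)}$, $t\ge0$, are strongly dense in the unitary group of $\cH$.
\item[(A2)] \emph{Noise on.} The noise may be switched on for a non-empty set of values $u$. Each of them yields a strongly continuous semigroup $(T_t)_{t\ge0}$ of quantum channels on the trace class, with generator $L$ of the following form. There are a subspace $\cD_0\subseteq\cD$, dense in the graph norm, and a linear map $K:\cD_0\to\cH$, such that $\cF(\cD_0)$ is a core for $L$ and
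\begin{equation}\label{eq:L}
L(\kb\psi\phi)=\kb{K\psi}\phi+\kb\psi{K\phi}+\sum_k\kb{V_k\psi}{V_k\phi}\qquad(\psi,\phi\in\cD_0).
\end{equation}
\end{itemize}
We let $\cS$ be the semigroup generated by all these evolutions, so that $\reach(\rho_0)=\cS\rho_0$.

Assumption (A1) is the controllability hypothesis of \cite{EDKS}; see \cite{Keyl} for sufficient conditions. Assumption (A2) gives a meaning to \eqref{eq:master}. Formally $K=-iH(u)-\frac12\sum_kV_k^\dagger V_k$, and $\cD_0$ may depend on $u$. If $\sum_kV_k^\dagger V_k$ is bounded, (A2) holds automatically with $\cD=\cH$ and $\cD_0=D(H(u))$. Indeed, $\cF(\cD_0)$ is then a dense invariant subspace of the domain of the Hamiltonian generator, hence a core, and the noise is a bounded perturbation. For unbounded noise, if $K$ generates a contraction semigroup with domain $\cD_0$, the core property holds for the minimal solution whenever that solution preserves the trace \cite{Dav,Fag}. The $H_j$ need not be bounded.

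\begin{defi}
The family $V$ is \emph{hyponormal} if every $\psi\in\cD$ lies in all $D(V_k^\dagger)$ and satisfies
$\sum_k\|V_k^\dagger\psi\|^2\le\sum_k\|V_k\psi\|^2$.
\end{defi}

For one bounded operator this is the usual condition $VV^\dagger\le V^\dagger V$. For one closed densely defined operator $V$, put $A=V^\dagger V$ and
\begin{equation}\label{eq:Q}
Q(\rho)=\int_0^\infty e^{-t}\,\big(Ve^{-tA/2}\big)\rho\big(Ve^{-tA/2}\big)^\dagger\,dt .
\end{equation}
We call $V$ \emph{non-explosive} if $\tr Q^n(\rho)\to0$ for every state $\rho$. This is the classical criterion for the minimal solution of the pure noise equation to preserve the trace \cite{CF}. Bounded operators are non-explosive, since $\tr Q(\rho)\le\frac{\|A\|}{1+\|A\|}\tr\rho$. So are normal operators, for which $\tr Q^n(\rho)=\tr(A^n(\one+A)^{-n}\rho)$, and the creation operator $a^\dagger$, for which $\tr Q^n(\rho)=\tr(A(n+A)^{-1}\rho)$.

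\begin{thm}\label{thm:single}
Assume {\rm(A1)} and {\rm(A2)} with a single closed, non-explosive noise operator $V$ with domain $\cD$. Then \eqref{eq:M} holds if and only if $V$ is hyponormal and not a multiple of the identity.
\end{thm}

This contains the theorem of \cite{EDKS}. It also covers the position and number operators, and non-unital noise such as the unilateral shift or $a^\dagger$.

For several noise operators a second condition appears. If $P$ is a finite-rank projection with range in $\cD$, define its \emph{leakage}, in terms of the Hilbert--Schmidt norm, by
\[
\Lambda(P)=\sum_k\|(\one-P)V_kP\|_2^2 .
\]
Given orthonormal vectors $e_1,\dots,e_n$, we write $P_j$ for the projection onto the span of $e_1,\dots,e_j$, and $\Lambda(e_j)$ for $\Lambda(\kb{e_j}{e_j})$.

\begin{thm}\label{thm:general}
Assume {\rm(A1)} and {\rm(A2)}. Then \eqref{eq:M} holds if and only if
\begin{itemize}
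\item[{\rm(H)}] the family $V$ is hyponormal, and
\item[{\rm(F)}] for all $n\ge2$ and $\varepsilon>0$ there are orthonormal $e_1,\dots,e_n\in\cD$ with
\[
\Lambda(P_2)+\dots+\Lambda(P_n)<\varepsilon\,\Lambda(P_1).
\]
\end{itemize}
\end{thm}

Under (H), condition (F) says that two levels can be mixed much faster than anything else happens in an $n$-level subsystem. Two-level mixing is also the mechanism in finite dimensions \cite{BWS,SAZ}. Here, however, $V$ need not have any finite dimensional invariant subspace other than $\{0\}$, and only the ratio of the rates matters.

The last result describes what can happen without hyponormality.

\begin{thm}\label{thm:beyond}
Assume {\rm(A1)} and {\rm(A2)} with a single bounded noise operator $V$ on $\cD=\cH$ which is not a multiple of the identity. Let $\rho_0\in\St$.
\begin{itemize}
\item[(a)] $\overline{\reach(\rho_0)}$ contains every state majorized by $\rho_0$.
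\item[(b)] If some eigenvector of $V$ is not an eigenvector of $V^\dagger$, then $\overline{\reach(\rho_0)}=\St$.
\item[(c)] If $V$ is not normal and has countable spectrum, then $\overline{\reach(\rho_0)}=\St$.
\end{itemize}
\end{thm}

This settles the case of one compact $V\neq0$. The closed reachable set consists of the majorized states if $V$ is normal, and of all states otherwise.

Section~\ref{sec:tools} bounds the reachable set from above and below. Section~\ref{sec:idea} collects the key lemmas, explains how they fit together, and treats examples with several noise terms. Appendix~A contains basic facts, and Appendix~B proves Theorem~\ref{thm:general}. Appendix~C proves Theorems~\ref{thm:single} and~\ref{thm:beyond} for bounded $V$. Appendix~D proves Theorem~\ref{thm:single} for unbounded $V$.

\section{From Leakage via Rate Equations to Reachability}\label{sec:tools}

The \emph{rate matrix} of orthonormal vectors $e_1,\dots,e_n\in\cD$ is
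\[
G_{ij}=\sum_k|\langle e_i,V_ke_j\rangle|^2-\delta_{ij}\|Ve_j\|^2 .
\]
For a full basis of a finite dimensional space, these are the matrices of the reduced control system in \cite{MEDS}. The off-diagonal entries of $G$ are non-negative and its column sums are non-positive, so $e^{tG}$ is substochastic for $t\ge0$. Moreover,
\begin{equation}\label{eq:Gfacts}
|G_{ij}|\le-G_{jj}=\Lambda(e_j),\qquad \Lambda(P_m)=-\sum_{i,j\le m}G_{ij}.
\end{equation}
The matrix $G$ depends continuously on the $e_j$ in the graph norm. It is unchanged if $V$ is replaced by $V-z=(V_k-z_k)$ with $z\in\ell^2$.

Trace preservation and \eqref{eq:L} give $2\operatorname{Re}\langle\psi,K\psi\rangle=-\|V\psi\|^2$ on $\cD_0$. Hence
\begin{equation}\label{eq:GL}
G_{ij}=\langle e_i,L(\kb{e_j}{e_j})e_i\rangle\qquad\text{if }e_1,\dots,e_n\in\cD_0 .
\end{equation}

\subsection{Majorization and Hyponormality}

For a selfadjoint trace-class operator $X$, let $\lambda_n(X)$ be its $n$th largest positive eigenvalue, counted with multiplicity, or $0$ if there is none. Put $s_n=\lambda_1+\dots+\lambda_n$ and $s_0=0$. By Ky Fan's principle,
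\begin{equation}\label{eq:Fan}
s_n(X)=\max\{\tr(PX)\mid P\text{ a projection of rank at most }n\}.
\end{equation}
So $s_n$ is $1$-Lipschitz in the trace norm, and $\{\rho\mid\rho\prec\rho_0\}$ is closed.

\begin{lemma}\label{lem:balance}
Let $V$ be hyponormal.
\begin{itemize}
\item[(a)] If $P,P'$ are mutually orthogonal finite-rank projections with ranges in $\cD$, then
$\sum_k\|PV_kP'\|_2^2\le\Lambda(P)$.
\item[(b)] Let $X\in\cF(\cD_0)$ be selfadjoint, and write $X=\sum_{j=1}^mx_j\kb{e_j}{e_j}$ with orthonormal $e_j\in\cD_0$ and $x_1\ge\dots\ge x_m$. If $x_n>0$, then
\[
-2\|X\|\,\Lambda(P_n)\le\tr(P_nLX)\le-\big(\lambda_n(X)-\lambda_{n+1}(X)\big)\Lambda(P_n).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Subtract $\sum_k\|PV_kP\|_2^2$ from both ends of
\[
\sum_k\|PV_k(P+P')\|_2^2\le\sum_k\|V_k^\dagger P\|_2^2\le\sum_k\|V_kP\|_2^2 .
\]
(b) For any $V$, hyponormal or not, \eqref{eq:GL} gives
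\begin{equation}\label{eq:flow}
\tr(P_nLX)=-\sum_{j\le n}x_j\sum_k\|(\one-P_n)V_ke_j\|^2+\sum_{j>n}x_j\sum_k\|P_nV_ke_j\|^2 .
\end{equation}
The weights of the $x_j$ in the first sum add up to $\Lambda(P_n)$. By (a), those in the second add up to at most $\Lambda(P_n)$. Both bounds follow, since $\lambda_{n+1}(X)\ge0$.
\end{proof}

\begin{proposition}\label{prop:upper}
The inclusion ``$\subseteq$'' in \eqref{eq:M} holds for all $\rho_0$ if and only if $V$ is hyponormal.
\end{proposition}

\begin{proof}
Let $V$ be hyponormal, let $L$ be any generator from (A2), and let $h>0$. Take $X$ as in Lemma~\ref{lem:balance}(b), and let $P$ project onto those $e_j$ with $j\le n$ and $x_j>0$. Then
\[
s_n(X)=\tr(PX)\le\tr\big(P(X-hLX)\big)\le s_n(X-hLX).
\]
Since $L$ commutes with taking adjoints, the core property extends the inequality between the outer terms to all selfadjoint $X\in D(L)$. Thus $(\mathrm{id}-hL)^{-1}$ does not increase $s_n$. Neither does $T_t$, which is the strong limit of $(\mathrm{id}-tL/m)^{-m}$. Unitary channels preserve $s_n$, so the inclusion follows.

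Conversely, suppose the inclusion holds. Take orthonormal $e_1=\psi,e_2,\dots,e_n\in\cD_0$. The inclusion for $\rho_0=P_n/n$ gives $T_t(P_n)\le\one$. So $\langle\psi,T_t(P_n)\psi\rangle$ has non-positive derivative at $t=0$, which by \eqref{eq:GL} reads
\[
\sum_k\sum_{j\le n}|\langle\psi,V_ke_j\rangle|^2\le\|V\psi\|^2 .
\]
Any finitely many $\phi_k\in\cD_0$ lie in the span of such a system. By Cauchy--Schwarz,
\[
\Big|\sum_k\langle\psi,V_k\phi_k\rangle\Big|\le\|V\psi\|\Big(\sum_k\|\phi_k\|^2\Big)^{1/2}.
\]
This extends by graph density to $\psi,\phi_k\in\cD$, where it says that $V$ is hyponormal.
\end{proof}

\subsection{Combining Averaging with Rate Equations}

For positive trace-class operators $X,Y$ put
\[
d(X,Y)=\inf_{\Phi\in\cS}\|\Phi(X)-Y\|_1 .
\]
This function obeys the triangle inequality and is invariant under separate unitary conjugations of its arguments (Lemma~\ref{lem:d} in Appendix~A). For finite non-negative vectors $p,q$ we may therefore write $d(p,q)$, meaning $d$ of finite-rank operators with these eigenvalues. Permuting entries or appending zeros has no effect.

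The next lemma says that every rate equation can be simulated, with an error no larger than the mass it loses. The proof uses the group averaging familiar from dynamical decoupling \cite{VKL}. It avoids any product formula for unbounded generators.

\begin{lemma}\label{lem:rate}
For every $n\times n$ rate matrix $G$, every $p\in[0,\infty)^n$ and every $t\ge0$,
\[
d(p,e^{tG}p)\le\|p\|_1-\|e^{tG}p\|_1 .
\]
\end{lemma}

\begin{proof}
Fix one semigroup from (A2). By graph density, Gram--Schmidt and continuity, we may assume that the vectors $e_j$ defining $G$ lie in $\cD_0$. Put $\Delta(p)=\sum_jp_j\kb{e_j}{e_j}$.

Let $g_1,\dots,g_N$, with $N=2^n$, be the unitaries that multiply each $e_j$ by a sign and fix the orthogonal complement. Put
\[
S_i=\Ad_{g_i}\circ\,T_{h/N}\circ\Ad_{g_i},\qquad\Phi_h=S_1\cdots S_N .
\]
By Lemma~\ref{lem:d}, $\Phi_h$ lies in the strong closure of $\cS$. The operator $X=\Delta(p)$ lies in $D(L)$ and commutes with all $g_i$. Each $S_i$ is a contraction that tends strongly to the identity as $h\downarrow0$. Therefore, in trace norm,
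\[
\frac{\Phi_hX-X}{h}=\sum_iS_1\cdots S_{i-1}\frac{S_iX-X}{h}\longrightarrow\frac1N\sum_ig_iL(X)g_i .
\]
By \eqref{eq:GL}, the limit equals $\Delta(Gp)+(\one-P_n)L(X)(\one-P_n)$. The second summand is positive by \eqref{eq:L}. Its trace is $-\sum_i(Gp)_i$, because $\tr LX=0$. Hence
\[
d(p,e^{hG}p)\le\|p\|_1-\|e^{hG}p\|_1+o(h)\|p\|_1 ,
\]
and by linearity $o(h)$ can be chosen independent of $p$. Apply this with $h=t/m$ to the vectors $e^{jhG}p$, $0\le j<m$. Add the inequalities and let $m\to\infty$.
\end{proof}

\begin{defi}
A matrix is \emph{available} if it is a limit of matrices $cG$, where $c>0$ and $G$ is a rate matrix. The $n\times n$ \emph{mixing} and \emph{cooling} matrices are
\[
M_n=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}\oplus0_{n-2},\qquad
C_n=\begin{pmatrix}0&1\\0&-1\end{pmatrix}\oplus0_{n-2}.
\]
We say that \emph{mixing is available} if $M_n$ is available for all $n\ge2$, and likewise for cooling.
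\end{defi}

\begin{proposition}\label{prop:lower}
Let $\rho_0,\rho\in\St$.
\begin{itemize}
\item[(a)] If mixing is available and $\rho\prec\rho_0$, then $d(\rho_0,\rho)=0$.
\item[(b)] If cooling is available, then $d(\rho_0,\rho)=0$.
\end{itemize}
\end{proposition}

\begin{proof}
If $B$ is available and has zero column sums, Lemma~\ref{lem:rate} and continuity give $d(p,e^{tB}p)=0$ for all $t\ge0$.

(a) The matrices $e^{tM_n}$, their limit as $t\to\infty$, and permutations produce every map $p\mapsto\alpha p+(1-\alpha)\pi p$ with $\alpha\in[0,1]$ and $\pi$ a transposition. If $x\prec y$ are finite probability vectors, finitely many such maps take $y$ to $x$ \cite[Lemma~2.B.1]{MOA}. So $d(y,x)=0$.

In general we truncate, much as in \cite[App.~C]{EDKS}. Let $x,y$ be the decreasing eigenvalue sequences of $\rho,\rho_0$. Form $y'$ from $(y_1,\dots,y_m)$ by adding $\sum_{j>m}y_j$ to the first entry. Form $x'$ from $(x_1,\dots,x_m)$ by appending finitely many entries, each at most $x_m$, of total mass $\sum_{j>m}x_j$. Then $x'\prec y'$. Indeed, the first $m$ inequalities follow from $x\prec y$, and the later partial sums of $y'$ equal $1$. Hence $d(\rho_0,\rho)\le2\sum_{j>m}(x_j+y_j)$, which tends to $0$.

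(b) The matrices $e^{tC_n}$, their limit, and permutations move any fraction of one entry to any other entry. So they connect any two finite probability vectors. Finite-rank states are dense, which finishes the proof.
\end{proof}

\section{Ideas behind the Main Results}\label{sec:idea}

By Propositions~\ref{prop:upper} and~\ref{prop:lower}, identity \eqref{eq:M} holds as soon as $V$ is hyponormal and mixing is available. The following two lemmas are the sources of mixing.

\begin{lemma}\label{lem:flag}
Conditions {\rm(H)} and {\rm(F)} imply that mixing is available.
\end{lemma}

\begin{proof}
Take $e_1,\dots,e_n$ as in (F), and put $b=\Lambda(e_1)>0$. For $j\ge3$, Lemma~\ref{lem:balance}(a) gives
\begin{equation}\label{eq:ej}
\Lambda(e_j)=\sum_k\|P_{j-1}V_ke_j\|^2+\sum_k\|(\one-P_j)V_ke_j\|^2\le\Lambda(P_{j-1})+\Lambda(P_j).
\end{equation}
Also $G_{ij}\le\Lambda(P_2)$ for $j\le2<i$. So all entries of $G$ outside the leading $2\times2$ block have modulus at most $\varepsilon b$. Inside the block, the bound $\Lambda(P_2)<\varepsilon b$ and Lemma~\ref{lem:balance}(a) give
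\[
b-\varepsilon b\le G_{21}\le\Lambda(e_2),\qquad\Lambda(e_2)-\varepsilon b\le G_{12}\le b .
\]
Thus every entry of $G/b-M_n$ has modulus at most $2\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:pseudo}
Let $|\cdot|$ denote the norm of $\ell^2$. Mixing is available in each of the following cases.
\begin{itemize}
\item[(a)] For all $n\ge2$ and $\varepsilon>0$ there are orthonormal $f_1,\dots,f_n\in\cD$ and $z^1,\dots,z^n\in\ell^2$ with $\|(V-z^j)f_j\|<\varepsilon|z^1-z^2|$ for all $j$.
\item[(b)] There are unit vectors $\chi_m\in\cD$ and $w^m\in\ell^2$ with $|w^m|\to\infty$ and $\|(V-w^m)\chi_m\|/|w^m|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $e_{1,2}=(f_1\pm f_2)/\sqrt2$ and $e_j=f_j$ for $j\ge3$. Put $z^\pm=(z^1\pm z^2)/2$. Up to errors of norm $O(\varepsilon|z^-|)$,
\[
(V-z^+)e_1=(z^-_ke_2)_k,\qquad(V-z^+)e_2=(z_k^-e_1)_k .
\]
Moreover $\Lambda(e_j)\le4\varepsilon^2|z^-|^2$ for $j\ge3$. So $|z^-|^{-2}G=M_n+O(\varepsilon)$.

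(b) Fix an $n$-dimensional subspace $E\subseteq\cD$; on it $V$ is bounded. Take $f_1=\chi_m$ and $z^1=w^m$. Choose orthonormal $f_2,\dots,f_n\in E\cap\chi_m^\perp$ and put $z^2=\dots=z^n=0$. For large $m$ these satisfy (a).
\end{proof}

Lemma~\ref{lem:flag} gives sufficiency in Theorem~\ref{thm:general}. For necessity, a failure of (F) yields a combination of the $s_j$ that cannot increase while the leading eigenvalues stay separated. It prevents us from lowering $s_1$ while keeping $s_2,\dots,s_n$ fixed.

For one bounded operator, Lemma~\ref{lem:pseudo}(a) applies whenever the spectrum has two points. If the spectrum is a single point and $V$ is not scalar, we find approximate Jordan blocks, and these make cooling available.

An unbounded hyponormal operator may have no approximate eigenvalue at all. For instance, $\|(a^\dagger-z)\psi\|\ge\|\psi\|$ for all $z$. The following spectral result, proved in Appendix~D, supplies the weaker vectors needed in Lemma~\ref{lem:pseudo}(b).

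\begin{proposition}\label{prop:unbounded}
Let $V$ be a closed, unbounded, hyponormal and non-explosive operator. Then there are unit vectors $\chi_m\in D(V)$ and $w_m\in\mathbb C$ with $|w_m|\to\infty$ and $\|(V-w_m)\chi_m\|/|w_m|\to0$.
\end{proposition}

We close this section with the case of several noise terms.

\begin{corollary}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[(a)] Let the $V_k$ be normal, possibly unbounded, with commuting spectral measures, and let $\cD=\{\psi\in\bigcap_kD(V_k)\mid\|V\psi\|<\infty\}$. Then \eqref{eq:M} holds if and only if some $V_k$ is not scalar.
\item[(b)] Let $V_1,\dots,V_m$ be complex linear combinations of position and momentum operators on $L^2(\mathbb R^d)$, not all zero, with the Schwartz space graph dense in $\cD$. Then \eqref{eq:M} holds if and only if the constant $\sum_k[V_k^\dagger,V_k]$ is non-negative.
\end{itemize}
\end{corollary}

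\begin{proof}
(a) Condition (H) holds with equality. If all $V_k$ are scalar, then $\Lambda=0$ and (F) fails. Otherwise consider the joint spectral measure. It is carried by $\ell^2$ because $\cD$ is dense, and its support contains two points $z^1\ne z^2$. Partition $\ell^2$ into countably many Borel sets of diameter less than $\varepsilon|z^1-z^2|$, two of which are balls around $z^1$ and $z^2$. The corresponding spectral subspaces lie in $\cD$ and have orthogonal sum $\cH$. Take $f_1,f_2$ from the subspaces of the two balls, and extend them to an orthonormal basis adapted to this decomposition. Then Lemma~\ref{lem:pseudo}(a) applies.

(b) The sign condition is (H) on the Schwartz space, and it extends to $\cD$ by graph density. Weyl translates $\chi$ of a fixed normalized Schwartz function $\phi$ satisfy $\|(V-w)\chi\|=\|V\phi\|$, where $|w|$ can be made arbitrarily large. Apply Lemma~\ref{lem:pseudo}(b).
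\end{proof}

\begin{example}
Condition (F) cannot be omitted, even for two bounded selfadjoint terms. On $\mathbb C^2\otimes\ell^2$ let $V_1=\sigma_x\otimes\one$ and $V_2=\sigma_z\otimes\one$. Every unit vector $e$ has $1\le\Lambda(e)\le2$. By \eqref{eq:ej}, $\Lambda(P_2)+\Lambda(P_3)\ge1\ge\frac12\Lambda(P_1)$. So \eqref{eq:M} fails, although the noise is unital.
\end{example}

\section{Conclusions and Outlook}

Under (A1) and (A2), the validity of \eqref{eq:M} depends only on the noise operators, and Theorem~\ref{thm:general} decides it. For one closed non-explosive operator, the criterion reduces to being hyponormal and non-scalar. For one compact operator, the closed reachable sets are now known whether or not it is normal.

Some questions remain. A bounded $V$ can lead out of the majorized states without making all states reachable (Example~\ref{ex:shift} in Appendix~C), and we do not describe the reachable sets in that regime. A single explosive $V$ for which (A2) nevertheless holds is covered by Theorem~\ref{thm:general} only. Finally, generators that are not of standard form \cite{SHW} lie outside (A2).

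\section*{Appendix A: Basic Facts}

Let $\overline\cS$ be the closure of $\cS$ under pointwise convergence in trace norm.

\begin{lemma}\label{lem:d}
The set $\overline\cS$ is a semigroup of trace-norm contractions containing all unitary channels. Replacing $\cS$ by $\overline\cS$ does not change $d$. The function $d$ satisfies the triangle inequality, is $1$-Lipschitz in each argument, and is invariant under separate unitary conjugations of its arguments.
\end{lemma}

\begin{proof}
Channels are trace-norm contractions, and composition of contractions is jointly continuous for pointwise convergence. If unitaries $U_m$ converge strongly to a unitary $U$, then $U_mXU_m^\dagger\to UXU^\dagger$ in trace norm for rank-one $X$, and hence for all trace-class $X$. With (A1) this proves the first statement. The others follow from it, using
$\|\Psi\Phi X-Z\|_1\le\|\Phi X-Y\|_1+\|\Psi Y-Z\|_1$ for the triangle inequality.
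\end{proof}

\begin{lemma}\label{lem:spect}
Let $V$ be a single bounded operator on $\cD=\cH$.
\begin{itemize}
\item[(a)] There is $z_0$ in the spectrum of $V$ such that every closed subspace of finite codimension contains unit vectors $f$ with $\|(V-z_0)f\|$ arbitrarily small.
\item[(b)] If $G$ is a rate matrix, then $G\oplus0_m$ is a limit of rate matrices for every $m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) This is standard. Take a boundary point $z_0$ of the spectrum of $V$ in the Calkin algebra. If $V-z_0$ were bounded below on a closed subspace of finite codimension, it would be left invertible in that algebra. This is impossible at a boundary point of the spectrum.

(b) Let $G$ come from $e_1,\dots,e_n$. Append $m$ vectors from (a) one by one, each orthogonal to all $e_j$, to all $Ve_j$, and to its predecessors. The new rows vanish in the old columns. By \eqref{eq:Gfacts}, the entries in the column of a new vector $f$ are bounded by $\|(V-z_0)f\|^2$.
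\end{proof}

\section*{Appendix B: Proof of the General Criterion}

If $\lambda_j(X)>\lambda_{j+1}(X)$, let $P_j(X)$ be the spectral projection of $X$ for its $j$ largest eigenvalues.

\begin{lemma}\label{lem:lyap}
Let $\Omega$ be an open subset of the selfadjoint trace class on which $\lambda_1>\dots>\lambda_{n+1}$. Let $L$ be a generator from (A2), and let $c_1,\dots,c_n\in\mathbb R$ satisfy
\[
\sum_jc_j\tr\big(P_j(X)LX\big)\le0\qquad\text{for all }X\in\Omega\cap\cF(\cD_0).
\]
Then $\sum_jc_js_j(T_t\rho)$ is non-increasing on every compact time interval during which $T_t\rho\in\Omega$.
\end{lemma}

\begin{proof}
The $P_j$ are norm continuous on $\Omega$, being Riesz projections. By \eqref{eq:Fan},
\[
\tr(P_j(X)Y)\le s_j(X+Y)-s_j(X)\le\tr(P_j(X+Y)Y).
\]
So $s_j$ is differentiable on $\Omega$, with derivative $Y\mapsto\tr(P_j(X)Y)$. By continuity and the core property, the hypothesis extends to $\Omega\cap D(L)$. This proves the claim for selfadjoint initial values in $D(L)$, whose trajectories are continuously differentiable.

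A compact piece of any trajectory in $\Omega$ has positive distance from the complement of $\Omega$. By contractivity it is a uniform limit of trajectories in $\Omega\cap D(L)$, and the claim passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Sufficiency follows from Proposition~\ref{prop:upper}, Lemma~\ref{lem:flag} and Proposition~\ref{prop:lower}(a).

Conversely, assume \eqref{eq:M}. Proposition~\ref{prop:upper} gives (H). Suppose that (F) fails. Then there are $n\ge2$ and $\delta>0$ with $\sum_{j=2}^n\Lambda(P_j)\ge\delta\Lambda(P_1)$ for all orthonormal systems in $\cD$. Put
\[
g=\frac1{3n(n+1)},\qquad W=s_2+\dots+s_n-\frac{g\delta}4\,s_1 .
\]
Let $\Omega$ be the set of selfadjoint trace-class $X$ with $\|X\|<2$ and $\lambda_j(X)-\lambda_{j+1}(X)>g$ for $j\le n$. For any generator from (A2) and $X\in\Omega\cap\cF(\cD_0)$, Lemma~\ref{lem:balance}(b) gives, with $P_j=P_j(X)$,
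\[
\sum_{j=2}^n\tr(P_jLX)-\frac{g\delta}4\tr(P_1LX)\le-g\sum_{j=2}^n\Lambda(P_j)+g\delta\Lambda(P_1)\le0 .
\]
By Lemma~\ref{lem:lyap} and unitary invariance, $W$ does not increase along controlled trajectories in $\Omega$.

Let $\rho_0$ be a state of rank $n$ with eigenvalues $y_j=6g(n+1-j)$. Let $\rho_*$ have eigenvalues $y_1-g,\,y_2+g,\,y_3,\dots,y_n$. Then $\rho_*\prec\rho_0$ and
\begin{equation}\label{eq:W}
W(\rho_*)=W(\rho_0)+g^2\delta/4 .
\end{equation}
Take $\rho\in\reach(\rho_0)$ with $\|\rho-\rho_*\|_1\le g$, and let $\omega$ be any state on a trajectory from $\rho_0$ to $\rho$. By (H) we have $\rho\prec\omega\prec\rho_0$, so $0\le s_j(\rho_0)-s_j(\omega)\le2g$ for all $j$. For $j\le n$ it follows that
\[
\lambda_j(\omega)-\lambda_{j+1}(\omega)=2s_j(\omega)-s_{j-1}(\omega)-s_{j+1}(\omega)\ge6g-4g>g .
\]
So the whole trajectory lies in $\Omega$, and $W(\rho)\le W(\rho_0)$. By \eqref{eq:M} we may let $\rho\to\rho_*$, which contradicts \eqref{eq:W}.
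\end{proof}

\section*{Appendix C: Proof of Theorems \ref{thm:single} and \ref{thm:beyond} for Bounded $V$}

\begin{lemma}\label{lem:quasi}
Let $B\ne0$ be a bounded operator with spectrum $\{0\}$ on a Hilbert space. For every $\varepsilon>0$ there are $z\in\mathbb C$ and a unit vector $\phi$ with
$\|(B-z)^2\phi\|<\varepsilon\|(B-z)\phi\|^2$.
\end{lemma}

\begin{proof}
Otherwise there is $c>0$ with $\|(B-z)\phi\|^2\le c\|(B-z)^2\phi\|\,\|\phi\|$ for all $z$ and $\phi$. Put $R(z)=(B-z)^{-1}$ for $z\ne0$. Substituting $\phi=R(z)^2x$ gives
\[
\|R(z)\|^2\le c\|R(z)^2\|=c\|R'(z)\| .
\]
We now use the maximization device from Zalcman's rescaling lemma \cite{Zal}. Fix $z_1\neq0$ and put $b=|z_1|/2$. Let $z_2$ maximize $(b-|z-z_1|)\|R(z)\|$ on the disc $|z-z_1|\le b$, and put $2\eta=b-|z_2-z_1|>0$.

By maximality, $\|R(z)\|\le2\|R(z_2)\|$ for $|z-z_2|\le\eta$. Cauchy's estimate gives $\|R'(z_2)\|\le2\|R(z_2)\|/\eta$, so $\eta\|R(z_2)\|\le2c$. Hence $b\|R(z_1)\|\le2\eta\|R(z_2)\|\le4c$.

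Thus $\|zR(z)\|\le8c$ for all $z\ne0$. Shrinking the contour in $B=-\frac1{2\pi i}\oint zR(z)\,dz$ gives $B=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let $V$ be a single bounded operator on $\cD=\cH$.
\begin{itemize}
\item[(a)] If the spectrum of $V$ has at least two points, then mixing is available.
\item[(b)] If the restriction of $V$ to some closed invariant subspace has one-point spectrum and is not scalar, then cooling is available.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $z_0$ from Lemma~\ref{lem:spect}. A spectral point $z^1$ farthest from $z_0$ differs from $z_0$. It lies on the boundary of the spectrum, so it is an approximate eigenvalue. Choose an approximate eigenvector $f_1$ for $z^1$, and then choose $f_2,\dots,f_n$ by Lemma~\ref{lem:spect}(a). Apply Lemma~\ref{lem:pseudo}(a) with $z^2=\dots=z^n=z_0$.

(b) Let $0<\varepsilon<1$. Lemma~\ref{lem:quasi} gives $B=V-z$ and a unit vector $\phi$ with $\|B^2\phi\|<\varepsilon b^2$, where $b=\|B\phi\|$. Put $e_1=B\phi/b$ and $\phi'=\phi-\langle e_1,\phi\rangle e_1$. Then $\|Be_1\|<\varepsilon b$ and $\|B\phi'-be_1\|<\varepsilon b$. In particular $\phi'\ne0$.

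With $e_2=\phi'/\|\phi'\|$ and $\beta=b/\|\phi'\|\ge b$ we obtain
\[
\|Be_1\|<\varepsilon\beta,\qquad\|Be_2-\beta e_1\|<\varepsilon\beta .
\]
So the rate matrix of $e_1,e_2$ satisfies $\beta^{-2}G=C_2+O(\varepsilon)$. Lemma~\ref{lem:spect}(b) extends this to every $C_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single} for bounded $V$]
Necessity follows from Theorem~\ref{thm:general}, since a scalar $V$ has $\Lambda=0$ and violates (F).

Let $V$ be hyponormal and non-scalar. Every $B=V-z$ is hyponormal, so
\[
\|B\phi\|^2\le\|B^\dagger B\phi\|\,\|\phi\|\le\|B^2\phi\|\,\|\phi\| .
\]
By Lemma~\ref{lem:quasi}, the spectrum of $V$ is not a single point. Now Lemma~\ref{lem:bounded}(a) and Propositions~\ref{prop:upper} and~\ref{prop:lower}(a) give \eqref{eq:M}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
(a) By Lemma~\ref{lem:bounded}, mixing or cooling is available. Apply Proposition~\ref{prop:lower}.

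(b) Let $e_1$ be a unit eigenvector of $V$ which is not an eigenvector of $V^\dagger$. Choose a unit vector $e_2\perp e_1$ with $\beta=|\langle e_1,Ve_2\rangle|^2>0$. Extend these to an orthonormal sequence with $Ve_j\in\operatorname{span}\{e_1,\dots,e_{j+1}\}$ for all $j$. Put $v=\|V\|^2$ and $\theta=\beta e^{-v}\in(0,1)$.

Let $G$ be the rate matrix of $e_1,\dots,e_N$, where $N\ge3$. Its first column vanishes, $G_{ij}=0$ for $i>j+1$, and its first $N-1$ columns sum to zero. Put $q(t)=e^{tG}(0,1,0,\dots,0)^\top$. Then $q_2(t)\ge e^{-vt}$ and $\dot q_1\ge\beta q_2$, so $q_1(1)\ge\theta$. The entries of $G^mq(0)$ sum to zero for $1\le m\le N-2$, and $G$ has norm at most $2v$ on $\ell^1$. Hence
\[
1-\|q(1)\|_1\le\eta_N:=\sum_{m\ge N-1}\frac{(2v)^m}{m!}\longrightarrow0 .
\]

Let $p=(p_1,\dots,p_n)$ be a probability vector. By Lemma~\ref{lem:spect}(b), Lemma~\ref{lem:rate} applies to $G\oplus0_{n-2}$. Use it with $t=1$ and the vector $(p_1,p_2,0,\dots,0,p_3,\dots,p_n)$, and restore the lost mass as an extra entry. The result is a finite probability vector $p'$ with $d(p,p')\le2\eta_N$. It satisfies $p_1'\ge p_1+\theta p_2$, and it still has $p_3,\dots,p_n$ among its other entries.

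Treat $p_3,\dots,p_n$ in the same way, one after another. This gives a finite probability vector $p''$ with $1-p_1''\le(1-\theta)(1-p_1)$ and with $d(p,p'')$ as small as we wish. Repeating the whole procedure $m$ times shows that $d(p,(1))\le2(1-\theta)^m$. So pure states are approximately reachable from every finite-rank state, and by continuity from every state. A pure state majorizes all states, so (a) finishes the proof.

(c) By (b), we may assume that every eigenvector of $V$ is an eigenvector of $V^\dagger$. The closed span $E$ of the eigenvectors then reduces $V$, and $V|_E$ is normal. Hence $E^\perp\ne\{0\}$.

The restriction of $V$ to $E^\perp$ has no eigenvalues. Its spectrum is non-empty, compact and countable, so it has an isolated point. On the corresponding Riesz subspace, $V$ has one-point spectrum and is not scalar. Lemma~\ref{lem:bounded}(b) and Proposition~\ref{prop:lower}(b) apply.
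\end{proof}

\begin{example}\label{ex:shift}
The spectral hypothesis in Theorem~\ref{thm:beyond}(c) cannot be dropped. We use a weighted shift of the kind known from the theory of $M$-hyponormal operators \cite{Wad}. On $\ell^2(\mathbb N_0)$ let $V\psi=(0,2\psi_0,\psi_1,\psi_2,\dots)$. Then $VV^\dagger-V^\dagger V=\operatorname{diag}(-4,3,0,\dots)$. By Proposition~\ref{prop:upper}, some reachable state is not majorized by its initial state.

Let $\psi$ be a unit vector, $z=\langle\psi,V\psi\rangle$ and $\eta=(V-z)\psi$, so that $\Lambda(\psi)=\|\eta\|^2$. If $|z|\le\frac12$, then $\|\eta\|\ge\frac12$. Otherwise $|\psi_0|\le2|\eta_0|$ and $|\psi_1|\le2|\eta_1|+8|\eta_0|$. In both cases $|\psi_1|^2\le68\Lambda(\psi)$, and therefore
\[
\|V^\dagger\psi\|^2-|z|^2\le\Lambda(\psi)+3|\psi_1|^2\le205\,\Lambda(\psi).
\]
Now \eqref{eq:flow} gives $\tr(P_1LX)\le(205\lambda_2-\lambda_1)\Lambda(P_1)$. By Lemma~\ref{lem:lyap} with $\Omega=\{\lambda_1>205\lambda_2\}$, the largest eigenvalue of a state cannot increase while it exceeds $205/206$. So no pure state is approximately reachable from a mixed one.
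\end{example}

\section*{Appendix D: Theorem \ref{thm:single} for Unbounded $V$}

Let $V$ be as in Proposition~\ref{prop:unbounded}, with polar decomposition $V=UA^{1/2}$. Thus $U^\dagger U$ projects onto $(\ker A)^\perp$. For a function $f$ on $[0,\infty)$ and $r>0$, write $f_r(a)=f(a/r)$. Put
\[
\zeta(x)=\frac{2\sqrt x}{1+x},\qquad Z_r=U\zeta_r(A)=2\sqrt r\,V(r+A)^{-1}.
\]
Since $0\le\zeta\le1$, each $Z_r$ is a contraction. The main step is to show that non-explosion prevents the powers of $Z_r$ from decaying uniformly in $r$.

\begin{lemma}\label{lem:powers}
For every integer $N\ge2$ there are arbitrarily large $r$ with $\|Z_r^N\|>\frac12$.
\end{lemma}

\begin{proof}
Suppose that $\|Z_r^N\|\le\frac12$ for all $r\ge r_0$, where we may take $r_0\ge N$.

\medskip\noindent\textbf{Step 1: The jump chain.}
Put $F_s=A(s+A)^{-1}$ for $s>0$, and
\[
k_t=A^{1/2}e^{-t(\one+A)/2},\qquad Q_0(\omega)=\int_0^\infty k_t\,\omega\,k_t\,dt .
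\]
Then $Q(\omega)=UQ_0(\omega)U^\dagger$ by \eqref{eq:Q}. For bounded Borel functions $h$ we have $\tr(h(A)Q_0(\omega))=\tr(h(A)F_1\omega)$.

Fix a state $\rho$ and put $\rho_n=Q^n(\rho)$ for $n\ge0$. Define measures on $[0,\infty)$ by
\[
\int h\,d\nu=\sum_{n\ge0}\tr(h(A)\rho_n)\quad(h\ge0),\qquad d\mu(a)=\frac{d\nu(a)}{1+a}.
\]
The total mass of $\mu$ is $\sum_n(\tr\rho_n-\tr\rho_{n+1})$, which equals $1$ by non-explosion. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.

\medskip\noindent\textbf{Step 2: A commutator bound.}
For bounded Borel $h$ define
\[
\delta(h)^2=\sum_{n\ge0}\tr\big([h(A),U]\,Q_0(\rho_n)\,[h(A),U]^\dagger\big).
\]
Then $\delta$ is a seminorm with values in $[0,\infty]$, and it vanishes on constants.

Hyponormality says that $UAU^\dagger=VV^\dagger\le A$ as quadratic forms. Resolvents reverse this order \cite[Thm.~VI.2.21]{Kato}, so $E_s=F_s-UF_sU^\dagger$ satisfies $0\le E_s\le\one$. Since $E_sU=[F_s,U]$, we get
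\[
[F_s,U]^\dagger[F_s,U]=U^\dagger E_s^2U\le U^\dagger E_sU=U^\dagger F_sU-F_s .
\]
Use $F_1=\one-(\one+A)^{-1}$ and $\tr\rho_n\to0$ to sum over $n$:
\begin{equation}\label{eq:defect}
0\le\delta\Big(\frac a{s+a}\Big)^2\le\sum_{n}\big(\tr(F_s\rho_{n+1})-\tr(F_sF_1\rho_n)\big)=\int\frac a{s+a}\,d\mu-\tr(F_s\rho)\le1 .
\end{equation}

\medskip\noindent\textbf{Step 3: A test function.}
The real span of the functions $s/(s+x)$, $s>0$, is dense in real $L^2(0,\infty)$. Indeed, a function orthogonal to all of them has vanishing Stieltjes transform. That transform is an iterated Laplace transform, hence injective.

The function $1-32N^2(1-\zeta)^2$ is bounded, and it is positive near $x=1$. Approximating a narrow bump at $1$ and rescaling, we find a finite real combination $f(x)=\sum_ic_is_i/(s_i+x)$ such that
\[
w=f^2\big(1-32N^2(1-\zeta)^2\big)\qquad\text{satisfies}\qquad\int_0^\infty w(x)\,dx=1 .
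\]
The function $w$ is bounded and integrable. Put $c=\sum_i|c_i|$. Neither $f$ nor $c$ depends on $\rho$. By \eqref{eq:defect}, $\delta(f_r)\le c$ for every $r$. Also $\|f_r\|_\nu<\infty$, because $(1+a)f_r(a)^2$ is bounded.

\medskip\noindent\textbf{Step 4: An inequality at each scale.}
Fix $r\ge r_0$ and write $Z=Z_r$. We have
\[
\zeta_r(A)=\int_0^\infty\sqrt r\,e^{-(r-1)t/2}\,k_t\,dt .
\]
By Cauchy--Schwarz, $\zeta_r(A)\omega\zeta_r(A)\le\frac r{r-1}Q_0(\omega)$ for positive trace-class $\omega$. Since $(\frac r{r-1})^N\le4$, iteration gives, for $0\le j<N$,
\begin{equation}\label{eq:dom}
Z^j\rho_n(Z^j)^\dagger\le4\rho_{n+j},\qquad\zeta_r(A)Z^j\rho_n(Z^j)^\dagger\zeta_r(A)\le4Q_0(\rho_{n+j}).
\end{equation}

Consider $\xi_j=\big(f_r(A)Z^j\rho_n^{1/2}\big)_{n\ge0}$ in the Hilbert space of square summable sequences of Hilbert--Schmidt operators, on which operators act by left multiplication. Then $\|\xi_0\|=\|f_r\|_\nu$. The $n$th component of $\xi_{j+1}-Z\xi_j$ is $[f_r(A),U]\zeta_r(A)Z^j\rho_n^{1/2}$. So \eqref{eq:dom} yields, for $0\le j<N$,
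\[
\|\xi_{j+1}-Z\xi_j\|\le2c,\qquad\|(\one-\zeta_r(A))\xi_j\|\le2\|(1-\zeta_r)f_r\|_\nu .
\]
The first bound implies
\[
\|\xi_N\|\le\|Z^N\xi_0\|+2Nc\le\tfrac12\|f_r\|_\nu+2Nc .
\]
On the other hand, $U$ is isometric on the range of $\zeta_r(A)$, so $\|Z\xi_j\|=\|\zeta_r(A)\xi_j\|$. The two bounds together then imply
\[
\|\xi_N\|\ge\|f_r\|_\nu-2N\|(1-\zeta_r)f_r\|_\nu-2Nc .
\]
Hence $\|f_r\|_\nu\le4N\|(1-\zeta_r)f_r\|_\nu+8Nc$. Squaring gives
\begin{equation}\label{eq:scale}
\int w(a/r)\,d\nu(a)\le128N^2c^2\qquad(r\ge r_0).
\end{equation}

\medskip\noindent\textbf{Step 5: Averaging over scales.}
Fix $r_1\ge\max\{r_0,256N^2c^2\}$ and put
\[
m(a)=(1+a)\int_{r_1}^\infty w(a/r)\,\frac{dr}{r^2}=\frac{1+a}a\int_0^{a/r_1}w(x)\,dx ,
\]
where the second expression is valid for $a>0$. The function $m$ is bounded, does not depend on $\rho$, and tends to $1$ as $a\to\infty$. It remains bounded when $w$ is replaced by $|w|$, so Fubini's theorem applies. Integrating \eqref{eq:scale} against $r^{-2}dr$ over $[r_1,\infty)$ gives
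\[
\int m\,d\mu\le\tfrac12\qquad\text{for every initial state }\rho .
\]
As $A$ is unbounded, there is a sequence of states with $\tr(F_1\rho)\to1$. By \eqref{eq:defect} with $s=1$, the corresponding probability measures satisfy $\int\frac a{1+a}\,d\mu\to1$. So their mass leaves every bounded interval, and $\int m\,d\mu\to1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
Let $N\ge16$ and $\varepsilon=4/\sqrt N$. By Lemma~\ref{lem:powers} there are $r\ge N$ and a unit vector $\psi$ with $\|Z_r^N\psi\|>\frac12$. Put
\[
\phi_\theta=\sum_{j=0}^{N-1}e^{-ij\theta}Z_r^j\psi .
\]
The mean of $\|\phi_\theta\|^2$ over $\theta\in[0,2\pi]$ is $\sum_{j<N}\|Z_r^j\psi\|^2\ge N/4$. By telescoping, $\|(Z_r-e^{i\theta})\phi_\theta\|\le2$. So for some $\theta$ there is a unit vector $\phi$ with $\|Z_r\phi-e^{i\theta}\phi\|\le\varepsilon$. In particular $\|\zeta_r(A)\phi\|\ge1-\varepsilon$.

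Put $\chi=2r(r+A)^{-1}\phi\in D(V)$. Then $V\chi=\sqrt r\,Z_r\phi$, and
\[
\|\chi-\phi\|^2=\|(r-A)(r+A)^{-1}\phi\|^2=1-\|\zeta_r(A)\phi\|^2\le2\varepsilon .
\]
Therefore $\|(V-\sqrt r\,e^{i\theta})\chi\|\le\sqrt r\,(\varepsilon+\sqrt{2\varepsilon})$. As $N\to\infty$ we have $r\to\infty$, $\varepsilon\to0$ and $\|\chi\|\to1$. Normalizing $\chi$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single} for unbounded $V$]
An unbounded $V$ is not scalar, and hyponormality is necessary by Proposition~\ref{prop:upper}. If $V$ is hyponormal, Proposition~\ref{prop:unbounded} and Lemma~\ref{lem:pseudo}(b) show that mixing is available. Propositions~\ref{prop:upper} and~\ref{prop:lower}(a) then give \eqref{eq:M}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AU} Alberti, P. and Uhlmann, A., \emph{Stochasticity and Partial Order}, Reidel, 1982.

\bibitem{BWS} Bergholm, V., Wilhelm, F., and Schulte-Herbr\"uggen, T., \emph{Arbitrary $n$-Qubit State Transfer Implemented by Coherent Control and Simplest Switchable Local Noise}, arXiv:1605.06473, 2016.

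\bibitem{CGJ} Cai, J., Govindarajan, A., and Junge, M., \emph{Avoiding Exponentially Large Groups with Open Quantum System Technology}, arXiv:2610.01932, 2026.

\bibitem{CF} Chebotarev, A. and Fagnola, F., \emph{J. Funct. Anal.} \textbf{153} (1998), 382.

\bibitem{Dav} Davies, E.~B., \emph{Rep. Math. Phys.} \textbf{11} (1977), 169.

\bibitem{DES} Dirr, G., vom Ende, F., and Schulte-Herbr\"uggen, T., \emph{Proc. IEEE Conf. Decision Control} \textbf{58} (2019), 2322.

\bibitem{Fag} Fagnola, F., \emph{Proyecciones} \textbf{18} (1999), 1.

\bibitem{GKS} Gorini, V., Kossakowski, A., and Sudarshan, E., \emph{J. Math. Phys.} \textbf{17} (1976), 821.

\bibitem{Kato} Kato, T., \emph{Perturbation Theory for Linear Operators}, Springer, Berlin, 1976, second ed.

\bibitem{Keyl} Keyl, M., \emph{Quantum Control in Infinite Dimensions and Banach-Lie Algebras: Pure Point Spectrum}, arXiv:1812.09211, 2018.

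\bibitem{Koch} Koch, C.~P., et al., \emph{EPJ Quantum Technol.} \textbf{9} (2022), 19, arXiv:2205.12110.

\bibitem{Lind} Lindblad, G., \emph{Commun. Math. Phys.} \textbf{48} (1976), 119.

\bibitem{MEDS} Malvetti, E., vom Ende, F., Dirr, G., and Schulte-Herbr\"uggen, T., \emph{SIAM J. Control Optim.} \textbf{63} (2025), S53, arXiv:2308.00561.

\bibitem{MOA} Marshall, A., Olkin, I., and Arnold, B., \emph{Inequalities: Theory of Majorization and Its Applications}, Springer, New York, 2011, second ed.

\bibitem{SHW} Siemon, I., Holevo, A., and Werner, R., \emph{Open Syst. Inf. Dyn.} \textbf{24} (2017), 1740015.

\bibitem{SAZ} Styliaris, G., Alhambra, \'A.~M., and Zanardi, P., \emph{Phys. Rev. A} \textbf{99} (2019), 042333.

\bibitem{VKL} Viola, L., Knill, E., and Lloyd, S., \emph{Phys. Rev. Lett.} \textbf{82} (1999), 2417.

\bibitem{vE} vom Ende, F., \emph{Reachability in Controlled Markovian Quantum Systems: An Operator-Theoretic Approach}, PhD thesis, TU M\"unchen, 2020, arXiv:2012.03496.

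\bibitem{EDKS} vom Ende, F., Dirr, G., Keyl, M., and Schulte-Herbr\"uggen, T., \emph{Reachability in Infinite Dimensional Unital Open Quantum Systems with Switchable GKS-Lindblad Generators}, Open Syst. Inf. Dyn. \textbf{26} (2019), arXiv:1902.03085.

\bibitem{Wad} Wadhwa, B.~L., \emph{Duke Math. J.} \textbf{41} (1974), 655.

\bibitem{Zal} Zalcman, L., \emph{Amer. Math. Monthly} \textbf{82} (1975), 813.

\end{thebibliography}

\end{document}
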